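# How much can continuous decision rules gain in robust optimization with constraint-wise uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract** Static and adjustable robust optimization are known to be equivalent when the uncertainty is constraint-wise and the problem is fixed recourse or convex–concave. We ask what a continuous decision rule can gain when these conditions fail. Let the uncertainty set be constraint-wise, compact and convex, and let the constraint functions be continuous but otherwise arbitrary. We prove that every continuous feasible rule for $n$ adjustable variables takes a value that satisfies all but at most $n$ constraints robustly. More precisely, each exceptional constraint uses up $\kappa$ independent adjustable directions, where $\kappa$ measures the connectivity of its sets of worst-case scenarios. This rank condition describes exactly the sets of exceptions that can be forced. Constraints that are concave in the uncertain parameters are never exceptional, even if the problem is nonconvex in the adjustable variables. If it is convex in these variables and they lie in a convex compact set, the rank condition holds for arbitrary rules. For concave uncertainty we also determine how discontinuous a rule must be. If the static problem has $\nu$ disjoint infeasible subsystems, then a feasible rule needs at least $\nu+1$ continuous pieces, and this bound is attained for every pattern of infeasible subsystems. We apply the results to norm constraints and to sums of nonconvex losses.

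**Keywords** Adjustable Robust Optimization, Constraint-wise Uncertainty, Continuous Decision Rules, Fixed Points

**Mathematics Subject Classification** 90C17, 90C26, 90C47, 55M20

## 1 Introduction

In static Robust Optimization (RO), one decision has to be feasible for all values of the uncertain parameters. Adjustable Robust Optimization (ARO) lets some variables follow a decision rule, which is a function of these parameters. Decision rules are expensive to optimize, so it is useful to know beforehand what they can achieve.

Ben-Tal et al. [4] prove that they achieve nothing in linear problems with constraint-wise uncertainty, under convexity and compactness assumptions. Marandi and den Hertog [16] extend this to nonlinear problems that are either fixed recourse, or convex in the adjustable variables and concave in the uncertain parameters. Other comparisons of RO and ARO concern linear problems [6, 21] or coupled uncertainty sets [7]. The related duality theory is developed in [3].

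The counterexamples in [16, Appendix D] show a pattern. When concavity in the uncertain parameters fails, an affine rule beats the static solution (Example 9 there). When convexity in the adjustable variables fails, the rules that beat it jump (Examples 8 and 10). Affine, polynomial and most neural-network rules cannot jump. This raises two questions. How much can a *continuous* rule gain under constraint-wise uncertainty? And how many pieces does a rule need in order to gain more?

We make three contributions. All of them assume continuous constraint functions and a compact constraint-wise uncertainty set.

1. For a convex uncertainty set, we show that a continuous feasible rule takes a value whose set $S$ of violated robust constraints satisfies
$$\sum_{i\in T}\kappa_i\le r(T)\qquad\text{for all }T\subseteq S .$$
Here $r(T)$ is the number of independent adjustable directions on which the constraints in $T$ depend. The number $\kappa_i\ge1$ measures the connectivity of the worst-case scenarios of constraint $i$, and it is infinite for a concave constraint. No convexity in the adjustable variables is needed. Conversely, every set $S$ with this property is violated by all static solutions of some problem that has an affine feasible rule.
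2. For problems that are convex in the adjustable variables, with a convex compact adjustable set, we obtain the same conclusion for all rules. The uncertainty set then need not be convex. This contains [16, Theorem 2] and gives $Opt(RC)=Opt(ARC)$ for new classes of problems that are not concave in the uncertain parameters.
3. For concave uncertainty on a convex set, we show that a feasible rule needs more continuous pieces than the static problem has disjoint infeasible subsystems. The bound is attained for every pattern of infeasible subsystems. Thus one piece gains nothing, while two pieces can be enough when every static solution violates half of the constraints.

The extreme cases of these results have predecessors. For a single loss function that is concave in the opponent's variable, Aubin [1, Chapter 8] shows that continuous decision rules do not lower the inf-sup value. The case in which all $\kappa_i$ are infinite is likewise within reach of classical equilibrium theorems such as Debreu's [9]. At the other extreme, let all $\kappa_i=1$ and replace $r(T)$ by $n$. The second contribution is then a form of Lovász's colorful Helly theorem [2] due to Kalai and Meshulam [12]. The first becomes a statement of Lebesgue covering type [13]; for $n+1$ scalar parameters it is essentially the recent Theorem 5 of Holmsen and Hubard [11], restricted to maps into $\mathbb R^n$. To our knowledge, the rank condition with connectivity weights, its converse, and the sharp bound on the number of pieces are new.

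Our proofs combine graph approximation of set-valued maps [10] with shifted grids as used by Ostrand [17]. Bounding the number of continuous pieces by topological means goes back at least to Smale [19]. In ARO, rules with $K$ pieces appear in $K$-adaptability [20], for which Kurtz [14] gives upper bounds on the number of policies needed.

The paper proceeds as follows. Section 2 states and proves the main results, and Section 3 applies them. Appendix A contains two auxiliary lemmas, and Appendix B shows the limits of the results by examples.

## 2 Main results

Section 2.1 introduces the notation. Section 2.2 treats constraint-wise uncertainty, and Section 2.3 adds parameters that are shared between constraints.

### 2.1 Preliminaries

We study the uncertain problem
$$\inf_{x\in\mathcal X,\ y\in\mathcal Y(x)} f(x)\quad\text{s.t.}\quad g_i(\zeta_i,x,y)\le0,\quad i\in[m]:=\{1,\dots,m\},\tag{1}$$
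where $x$ is non-adjustable and $y\in\mathcal Y(x)\subseteq\mathbb R^n$ is adjustable. An objective that depends on $y$, or on an uncertain parameter of its own, is brought into this form by appending an epigraph variable to $x$.

**Definition 1 (Robust counterparts)** Let $\mathcal Z$ be the uncertainty set. A rule $\varphi:\mathcal Z\to\mathcal Y(x)$ is *feasible* for $x$ if $g_i(\zeta_i,x,\varphi(\zeta))\le0$ for all $\zeta\in\mathcal Z$ and all $i$. We write $Opt(ARC)$, $Opt(CARC)$ and $Opt(RC)$ for the infimum of $f(x)$ over those $x\in\mathcal X$ that have a feasible rule, a continuous feasible rule, and a constant feasible rule, respectively. □

Clearly $Opt(ARC)\le Opt(CARC)\le Opt(RC)$.

**Assumptions.** The following hold throughout:

- $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_m$, with each $\mathcal Z_i\subset\mathbb R^{l_i}$ nonempty and compact;
- each $g_i$ is continuous in $(\zeta_i,y)$.

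The individual results use some of the following:

(i) **Convex uncertainty set**: each $\mathcal Z_i$ is convex.

(ii) **Concave uncertainty**: (i) holds, and each $g_i$ is quasi-concave in $\zeta_i$.

(iii) **Convex recourse**: $\mathcal Y(x)$ is convex and compact, and each $g_i$ is quasi-convex in $y$.

Except in statements about optimal values, we fix an $x$ with $\mathcal Y(x)\neq\emptyset$ and drop it from the notation. For $y\in\mathcal Y$, put
$$G_i(y)=\max_{\zeta_i\in\mathcal Z_i}g_i(\zeta_i,y),\qquad W_i(y)=\operatorname*{argmax}_{\zeta_i\in\mathcal Z_i}g_i(\zeta_i,y),\qquad V(y)=\{i:G_i(y)>0\}.$$
So $W_i(y)$ is the set of worst-case scenarios of constraint $i$, and $V(y)$ is the set of constraints that $y$ *violates* as a static solution. We write $N_\varepsilon(M)$ for the open Euclidean $\varepsilon$-neighborhood of a set $M$.

**Definition 2 (Order)** Let $\kappa\in\{1,2,\dots,\infty\}$. A nonempty compact set $M\subset\mathbb R^l$ has *order at least* $\kappa$ if the following holds for every integer $j$ with $1\le j<\kappa$. For each $\varepsilon>0$ there is a $\delta>0$ such that every continuous map from the boundary of a $j$-dimensional cube into $N_\delta(M)$ extends to a continuous map from the cube into $N_\varepsilon(M)$. □

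Topologists call this property $UV^{\kappa-2}$. For a polyhedron it means $(\kappa-2)$-connectedness. Every nonempty compact set has order at least $1$. By Lemma 3 in Appendix A, a sphere in $\mathbb R^p$ has order at least $p$, and a convex set has infinite order.

For each constraint we fix a number $\kappa_i\in\{1,2,\dots,\infty\}$ and a matrix $L_i\in\mathbb R^{r_i\times n}$ such that

- $W_i(y)$ has order at least $\kappa_i$ for every $y\in\mathcal Y$;
- $g_i(\cdot,y)=g_i(\cdot,y')$ whenever $y,y'\in\mathcal Y$ and $L_iy=L_iy'$.

The choice $\kappa_i=1$, $L_i=I$ is always valid. If $\mathcal Z_i$ is convex and $g_i$ is quasi-concave in $\zeta_i$, then $W_i(y)$ is convex and we may take $\kappa_i=\infty$.

**Definition 3 (Admissible set)** For $T\subseteq[m]$, let $r(T)$ be the dimension of the span of the rows of the matrices $L_i$, $i\in T$. A set $S\subseteq[m]$ is *admissible* if
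$$\sum_{i\in T}\kappa_i\le r(T)\qquad\text{for all }T\subseteq S.\qquad □$$

Subsets of admissible sets are admissible. An admissible set has at most $n$ elements and contains no $i$ with $\kappa_i>\operatorname{rank}L_i$.

Suppose that $L_i$ simply selects the variables that occur in constraint $i$. By Hall's theorem, $S$ is then admissible exactly when each $i\in S$ can be given $\kappa_i$ of its variables, with no variable given out twice.

### 2.2 Constraint-wise uncertainty

Think of each constraint as having its own adversary, who answers a decision $y$ with a worst-case scenario. In general this answer cannot be chosen continuously. The next lemma shows that the adversaries can arrange their failures so that only an admissible set of them fails at any one $y$.

For a nonempty compact set $C\subseteq\mathcal Y$, define
$$\Gamma_i=\{(L_iy,\zeta_i):y\in C,\ \zeta_i\in W_i(y)\}.$$
This set is compact because $g_i$ and $G_i$ are continuous. By the choice of $L_i$, its fibre over $L_iy$ is exactly $W_i(y)$ for each $y\in C$.

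**Lemma 1** *For every nonempty compact $C\subseteq\mathcal Y$ and every $\varepsilon>0$ there are continuous maps $s_i:\mathbb R^n\to\mathbb R^{l_i}$, $i\in[m]$, such that for each $y\in C$ the set*
$$S_\varepsilon(y)=\{i:(L_iy,s_i(y))\notin N_\varepsilon(\Gamma_i)\}$$
*is admissible.*

*Proof* Choose $h>0$ so small that, for every $i$, we have $h\sqrt{r_i}<\varepsilon/2$ and Lemma 2 in Appendix A applies to $\Gamma_i$ with $\kappa_i$ and $\varepsilon/2$.

*Step 1: walls in general position.* Let $a_{ik}^T$, $k\in[r_i]$, be the rows of $L_i$. For offsets $\theta_{ik}\in\mathbb R$, put
$$d_{ik}(y)=\operatorname{dist}(a_{ik}^Ty,\ \theta_{ik}+h\mathbb Z).$$
Let $J$ be a set of pairs $(i,k)$ whose rows are linearly dependent, and fix a nontrivial relation $\sum_Jc_{ik}a_{ik}=0$. If the functions $d_{ik}$, $(i,k)\in J$, have a common zero, then $\sum_Jc_{ik}\theta_{ik}$ lies in the countable set $\sum_Jc_{ik}h\mathbb Z$. Choosing $\theta$ outside countably many hyperplanes therefore rules out a common zero for every such $J$.

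Since $C$ is compact, there is an $\eta\in(0,h/2)$ such that $\max_Jd_{ik}>\eta$ on $C$ for every such $J$. Hence
$$\text{for each }y\in C,\text{ the rows }a_{ik}\text{ with }d_{ik}(y)\le\eta\text{ are linearly independent.}\tag{2}$$

*Step 2: the maps $s_i$.* In $\mathbb R^{r_i}$, take the grid of cubes with vertex set $\prod_k(\theta_{ik}+h/2+h\mathbb Z)$. Let $P_i$ be the union of all faces of dimension less than $\kappa_i$ of the closed grid cubes that meet $L_iC$. Lemma 2 gives a continuous map $\sigma_i:P_i\to\mathbb R^{l_i}$ with graph in $N_{\varepsilon/2}(\Gamma_i)$. Extend it to $\mathbb R^{r_i}$ by Tietze's theorem.

Define a continuous function $\psi_{ik}:\mathbb R\to\mathbb R$ as follows. For each $v\in\theta_{ik}+h/2+h\mathbb Z$, it equals $v$ on $[v,v+h/2-\eta]$, equals $v+h$ on $[v+h/2+\eta,v+h]$, and is affine in between. The map $\Psi_i(w)=(\psi_{ik}(w_k))_{k}$ sends each grid cube into itself. Set
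$$s_i(y)=\sigma_i(\Psi_i(L_iy)).$$

*Step 3: counting.* Let $y\in C$, and suppose that $d_{ik}(y)\le\eta$ for fewer than $\kappa_i$ indices $k$. All other coordinates of $\Psi_i(L_iy)$ are grid values, so $\Psi_i(L_iy)\in P_i$. Also $\|\Psi_i(L_iy)-L_iy\|\le h\sqrt{r_i}<\varepsilon/2$. It follows that $(L_iy,s_i(y))\in N_\varepsilon(\Gamma_i)$.

So every $i\in S_\varepsilon(y)$ has at least $\kappa_i$ rows with $d_{ik}(y)\le\eta$. By (2), all these rows together are linearly independent. Therefore $\sum_{i\in T}\kappa_i\le r(T)$ for every $T\subseteq S_\varepsilon(y)$. □

#### 2.2.1 Continuous decision rules

In the following theorem, $\mathcal Y$ is an arbitrary subset of $\mathbb R^n$.

**Theorem 1** *Let Assumption (i) "Convex uncertainty set" hold, and let $\varphi:\mathcal Z\to\mathcal Y$ be continuous. Then there are a scenario $\bar\zeta\in\mathcal Z$ and an admissible set $S$ such that*
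$$\bar\zeta_i\in W_i(\varphi(\bar\zeta))\qquad\text{for all }i\notin S.$$
*If $\varphi$ is feasible, then $V(\varphi(\bar\zeta))$ is admissible. In particular, $\varphi(\bar\zeta)$ violates at most $n$ constraints.*

*Proof* Apply Lemma 1 with $C=\varphi(\mathcal Z)$, and let $\pi_i$ be the Euclidean projection onto $\mathcal Z_i$. By Brouwer's theorem, the map
$$\zeta\mapsto\big(\pi_i(s_i(\varphi(\zeta)))\big)_{i\in[m]}$$
has a fixed point $\zeta^\varepsilon\in\mathcal Z$. Put $y^\varepsilon=\varphi(\zeta^\varepsilon)$.

Let $i\notin S_\varepsilon(y^\varepsilon)$. Then $s_i(y^\varepsilon)$ is within $\varepsilon$ of $\mathcal Z_i$, and hence within $\varepsilon$ of its projection $\zeta_i^\varepsilon$. So $(L_iy^\varepsilon,\zeta^\varepsilon_i)\in N_{2\varepsilon}(\Gamma_i)$.

Take a sequence $\varepsilon\to0$ along which $\zeta^\varepsilon\to\bar\zeta$ and $S_\varepsilon(y^\varepsilon)$ is a fixed set $S$. For $i\notin S$ we obtain $(L_i\varphi(\bar\zeta),\bar\zeta_i)\in\Gamma_i$, that is, $\bar\zeta_i\in W_i(\varphi(\bar\zeta))$.

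If $\varphi$ is feasible, then $G_i(\varphi(\bar\zeta))=g_i(\bar\zeta_i,\varphi(\bar\zeta))\le0$ for $i\notin S$. Thus $V(\varphi(\bar\zeta))\subseteq S$. □

Under Assumption (ii) only the empty set is admissible. Every continuous feasible rule then passes through a static robust solution, which explains the jumps in Examples 8 and 10 of [16].

The next theorem shows that admissibility is the exact condition.

**Theorem 2** *Fix numbers $\kappa_i$, matrices $L_i$, and a set $S\subseteq[m]$. The following are equivalent.*

*(a) $S$ is admissible.*

*(b) There is a problem for which these $\kappa_i$ and $L_i$ are valid, Assumption (i) holds, a continuous feasible rule exists, and every $y\in\mathcal Y$ violates all constraints in $S$.*

*The problem in (b) can be chosen to satisfy Assumption (iii) and to have a linear feasible rule.*

*Proof* Theorem 1 shows that (b) implies (a).

For the converse we use Rado's theorem [18]: finite sets of vectors $E_1,\dots,E_N$ have linearly independent representatives if and only if every $t$ of them together span a space of dimension at least $t$. Apply it to the sets of rows of $L_i$, $i\in S$, with the $i$-th set repeated $\kappa_i$ times. Admissibility gives the rank condition. We obtain submatrices $A_i$ of $L_i$, with $\kappa_i$ rows each, whose rows are jointly independent.

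For $i\in S$, let $\mathcal Z_i$ be the Euclidean unit ball of $\mathbb R^{\kappa_i}$, and let
$$g_i(\zeta_i,y)=\|A_iy-\zeta_i\|-\tfrac12.$$
For $i\notin S$, let $\mathcal Z_i=\{0\}$ and $g_i=-1$. By independence, there is a linear map $\varphi$ with $A_i\varphi(\zeta)=\zeta_i$ for all $i\in S$. Let $\mathcal Y$ be a closed ball containing $\varphi(\mathcal Z)$. Then $\varphi$ is feasible.

For $i\in S$, the set $W_i(y)$ is a point if $A_iy\ne0$, and the unit sphere of $\mathbb R^{\kappa_i}$ otherwise. So its order is at least $\kappa_i$. Finally, $G_i(y)=\|A_iy\|+\frac12>0$ for every $y$. □

#### 2.2.2 Convex problems

With convex recourse, neither continuity of the rule nor convexity of $\mathcal Z$ is needed.

**Theorem 3** *Let Assumption (iii) "Convex recourse" hold. If a feasible rule exists, then $V(\bar y)$ is admissible for some $\bar y\in\mathcal Y$.*

*Proof* Let $\omega(t)$ be the maximum of $|g_i(\zeta_i,y)-g_i(\zeta_i',y)|$ over $i\in[m]$, $y\in\mathcal Y$, and $\zeta_i,\zeta'_i\in\mathcal Z_i$ with $\|\zeta_i-\zeta_i'\|\le t$. By compactness, $\omega(t)\to0$ as $t\to0$. Apply Lemma 1 with $C=\mathcal Y$. For $y\in\mathcal Y$, put
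$$O_i(y)=\{\zeta_i\in\mathcal Z_i:\|\zeta_i-s_i(y)\|<\varepsilon\},$$
$$F(y)=\{y'\in\mathcal Y:\ g_i(\zeta_i,y')\le\omega(2\varepsilon)\ \text{ for all }i\text{ and all }\zeta_i\in O_i(y)\}.$$

The set $F(y)$ is convex by Assumption (iii). To see that it is nonempty, form a scenario by choosing $\zeta_i\in O_i(y)$ where this set is nonempty, and any $\zeta_i\in\mathcal Z_i$ otherwise. The value of a feasible rule at this scenario lies in $F(y)$, because $O_i(y)$ has diameter at most $2\varepsilon$. The graph of $F$ is closed, because a point of $O_i(y)$ belongs to $O_i(\tilde y)$ for all $\tilde y$ near $y$. Kakutani's theorem therefore gives a point $y^\varepsilon\in F(y^\varepsilon)$.

For $i\notin S_\varepsilon(y^\varepsilon)$ there is a pair $(w_i^\varepsilon,\zeta_i^\varepsilon)\in\Gamma_i$ with $\|w_i^\varepsilon-L_iy^\varepsilon\|<\varepsilon$ and $\zeta_i^\varepsilon\in O_i(y^\varepsilon)$. In particular, $g_i(\zeta_i^\varepsilon,y^\varepsilon)\le\omega(2\varepsilon)$.

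Take a sequence $\varepsilon\to0$ along which $S_\varepsilon(y^\varepsilon)=S$ is fixed, $y^\varepsilon\to\bar y$, and $\zeta_i^\varepsilon\to\bar\zeta_i$ for all $i\notin S$. For these $i$ we have $(L_i\bar y,\bar\zeta_i)\in\Gamma_i$, so $G_i(\bar y)=g_i(\bar\zeta_i,\bar y)\le0$. Thus $V(\bar y)\subseteq S$. □

**Corollary 1** *Suppose that for every $x\in\mathcal X$ one can choose $\kappa_i>\operatorname{rank}L_i$ for all $i$, as is the case under Assumption (ii).*

*(a) If Assumption (i) holds, then $Opt(CARC)=Opt(RC)$.*

*(b) If Assumption (iii) holds, then $Opt(ARC)=Opt(RC)$.*

*Proof* Only the empty set is admissible. Apply Theorem 1 or Theorem 3 for each $x$. □

By Theorem 2, the condition $\kappa_i>\operatorname{rank}L_i$ cannot be relaxed for even one constraint.

*Remark 1* A fixed recourse constraint, $g_i=\tilde g_i(x,y)+\bar g_i(\zeta_i,x)$, can also be counted with $\kappa_i=\infty$. Indeed, replace $\mathcal Z_i$ by a single maximizer of $\bar g_i(\cdot,x)$. This leaves $G_i$ unchanged, and restrictions of feasible rules remain feasible. Hence concave constraints, fixed recourse constraints and other constraints of high order can be mixed in Corollary 1.

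#### 2.2.3 Decision rules with several pieces

In nonconvex problems, jumps can help. We measure them as follows.

**Definition 4 (Rule with $K$ pieces)** A *feasible rule with $K$ continuous pieces* consists of closed sets $D_1,\dots,D_K$ that cover $\mathcal Z$ and continuous maps $\varphi_k:D_k\to\mathcal Y$ such that $g_i(\zeta_i,\varphi_k(\zeta))\le0$ for all $k$, all $\zeta\in D_k$ and all $i$. □

This covers $K$-adaptability with constant or affine policies [20]. The sets $D_k$ need not be connected.

**Theorem 4** *Let Assumption (i) hold, and consider a feasible rule with $K$ continuous pieces.*

*(a) For any pairwise disjoint sets $I_1,\dots,I_K\subseteq[m]$, there are an index $k$ and a scenario $\bar\zeta\in D_k$ such that $V(\varphi_k(\bar\zeta))\cap I_k$ is admissible.*

*(b) There are an index $k$ and a scenario $\bar\zeta\in D_k$ such that $|V(\varphi_k(\bar\zeta))|\le K(n+1)-1$.*

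*Proof* We may discard the empty sets $D_k$. Extend each $\varphi_k$ to a continuous map $\mathcal Z\to\mathbb R^n$.

(a) For each $k$, apply Lemma 1 with $C=\varphi_k(D_k)$ to obtain maps $s_i^k$. Define a continuous map from $\mathcal Z$ to itself whose $i$-th component is $\pi_i(s_i^k(\varphi_k(\zeta)))$ if $i\in I_k$, and is constant if $i$ lies in no $I_k$. It has a fixed point $\zeta^\varepsilon$, which belongs to some $D_k$.

Take a sequence $\varepsilon\to0$ along which $k$ is fixed, the admissible set $S$ that Lemma 1 assigns to $\varphi_k(\zeta^\varepsilon)$ is fixed, and $\zeta^\varepsilon\to\bar\zeta\in D_k$. As in the proof of Theorem 1, $\bar\zeta_i\in W_i(\varphi_k(\bar\zeta))$ for all $i\in I_k\setminus S$. Feasibility of $\varphi_k$ at $\bar\zeta$ gives $V(\varphi_k(\bar\zeta))\cap I_k\subseteq S$.

(b) Extend each $g_i$ continuously from the compact set $\mathcal Z_i\times\bigcup_k\varphi_k(D_k)$ to $\mathcal Z_i\times\mathbb R^n$. Given $\eta>0$, choose $\delta\in(0,\eta]$ such that $g_i(\zeta_i,\varphi_k(\zeta))\le\eta$ for all $i$ whenever $\operatorname{dist}(\zeta,D_k)<\delta$. Let $\lambda_1(\zeta),\dots,\lambda_K(\zeta)$ be a continuous partition of unity on $\mathcal Z$ such that $\lambda_k(\zeta)>0$ only if $\operatorname{dist}(\zeta,D_k)<\delta$.

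Then $(\lambda_1,\dots,\lambda_{K-1},\varphi_1,\dots,\varphi_K)$ is a continuous feasible rule for the constraints
$$\max_k\ \lambda_k\big(g_i(\zeta_i,y_k)-\eta\big)\le0,\qquad i\in[m],$$
where $\lambda_K=1-\lambda_1-\dots-\lambda_{K-1}$. These constraints involve $K(n+1)-1$ adjustable variables. Theorem 1 gives a scenario $\zeta^\eta$ at which the value of this rule satisfies them robustly, except for a set $S$ of at most $K(n+1)-1$ indices.

Choose $k$ with $\lambda_k(\zeta^\eta)>0$. Then $\operatorname{dist}(\zeta^\eta,D_k)<\eta$, and $g_i(\zeta_i,\varphi_k(\zeta^\eta))\le\eta$ for all $i\notin S$ and all $\zeta_i\in\mathcal Z_i$. Let $\eta\to0$ along a sequence on which $k$ and $S$ are fixed and $\zeta^\eta$ converges. The limit is the required $\bar\zeta$. □

For concave uncertainty, part (a) has an exact converse. Call $I\subseteq[m]$ a *conflict* if every $y\in\mathcal Y$ violates some constraint in $I$. The conflicts are the infeasible subsystems of the static problem. Let $\nu$ be the largest number of pairwise disjoint conflicts.

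**Theorem 5** *(a) Under Assumption (ii) "Concave uncertainty", every feasible rule with $K$ continuous pieces has $K\ge\nu+1$.*

*(b) Let $\mathcal K$ be any family of subsets of $[m]$ that contains $\emptyset$ and is closed under taking subsets. There is a problem satisfying Assumption (ii), with compact $\mathcal Y$ and bi-affine $g_i$, whose conflicts are exactly the sets outside $\mathcal K$ and which has a feasible rule with $\nu+1$ continuous pieces.*

*Proof* (a) Suppose $K\le\nu$, and take disjoint conflicts $I_1,\dots,I_K$. We may take all $\kappa_i=\infty$. By Theorem 4(a), some $y\in\mathcal Y$ violates no constraint of some $I_k$. This is a contradiction.

(b) Let $\nu$ be the largest number of pairwise disjoint sets outside $\mathcal K$, and let $K=\nu+1$. Let each $\mathcal Z_i$ be the standard simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$. Write $y=(y_1,\dots,y_m)$ with $y_i\in\mathbb R^K$, and put
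$$\mathcal Y=\big\{(u_1e_k,\dots,u_me_k):\ k\in[K],\ u\in[0,1]^m,\ \{i:u_i<1\}\in\mathcal K\big\},$$
$$g_i(\zeta_i,y)=y_i^T\big(\zeta_i-\tfrac34\mathbf 1\big).$$
The set $\mathcal Y$ is a finite union of boxes. We have $G_i(y)=u_i/4$, so $y$ robustly satisfies exactly the constraints with $u_i=0$. The sets $\{i:u_i=0\}$ that occur are exactly the members of $\mathcal K$. Hence the conflicts are as claimed.

For $\zeta\in\mathcal Z$, the sets $A_k(\zeta)=\{i:\zeta_{ik}>\frac12\}$, $k\in[K]$, are pairwise disjoint. Since $K>\nu$, one of them belongs to $\mathcal K$. So the sets $D_k=\{\zeta:A_k(\zeta)\in\mathcal K\}$ cover $\mathcal Z$. They are closed, because $A_k(\zeta)\subseteq A_k(\zeta')$ for all $\zeta'$ near $\zeta$. On $D_k$, define
$$\varphi_k(\zeta)=(u_1e_k,\dots,u_me_k),\qquad u_i=\min\{1,\max\{0,3-4\zeta_{ik}\}\}.$$
Then $\{i:u_i<1\}=A_k(\zeta)\in\mathcal K$, so $\varphi_k(\zeta)\in\mathcal Y$. Moreover, $g_i(\zeta_i,\varphi_k(\zeta))=u_i(\zeta_{ik}-\frac34)\le0$. □

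In particular, under Assumption (ii), a feasible rule with $K$ pieces guarantees a static solution that robustly satisfies at least $\lfloor m/K\rfloor$ constraints. No larger number can be guaranteed in terms of $m$ and $K$: apply part (b) to the family of all sets with at most $\lfloor m/K\rfloor$ elements. The families $\mathcal K$ with $\nu<K$ are known in topological combinatorics as unavoidable complexes, a notion that originates in [8].

### 2.3 Non-constraint-wise uncertainty

Now let the constraints $g_i(\zeta_i,\alpha,x,y)\le0$ also contain a shared parameter $\alpha\in\mathcal A$. The following result extends the convex–concave case of [16, Corollary 1].

**Corollary 2** *Fix $x$, and suppose that for each $\alpha\in\mathcal A$ one can choose $\kappa_i>\operatorname{rank}L_i$ for all $i$. Let $\varphi(\zeta,\alpha)$ be a feasible rule. Assume that (iii) holds, or that (i) holds and $\varphi$ is continuous in $\zeta$. Then there is a feasible rule that depends on $\alpha$ only.*

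*Proof* Apply Theorem 3 or Theorem 1 separately for each $\alpha$. □

The new rule may have to be discontinuous in $\alpha$, even if $\varphi$ is affine. See Example 2 in Appendix B.

## 3 Applications

We give one application in which static and adjustable solutions turn out to be equivalent, and one in which the gap between them is bounded.

### 3.1 Norm and conic quadratic constraints

The conic quadratic constraints in [16, Section 3.4] are concave in the uncertain parameters, because the matrix under the square root is affine in them. If the data inside the norm are uncertain instead, the constraint is convex in the uncertain parameters, and the results of [16] do not apply. Consider
$$g(\Delta,y)=\|b(y)+\Delta z(y)\|-c(y),\qquad\Delta\in\mathbb R^{p\times q},\quad\|\Delta\|\le\rho,\tag{3}$$
where $b$, $z$ and $c$ are continuous and $\rho>0$. The norms on $\mathbb R^p$ and $\mathbb R^q$ are arbitrary, and $\|\Delta\|$ is the induced operator norm. For Euclidean norms, the Frobenius norm is allowed as well.

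**Proposition 1** *For constraint (3) one may take $\kappa=p$.*

*Proof* Fix $y$, and write $b$, $z$ and $W$ for $b(y)$, $z(y)$ and the set of worst-case scenarios. If $z=0$, then $W$ is the whole uncertainty set, which is convex.

Otherwise choose $w$ with $w^Tz=1$ and dual norm $\|w\|_*=1/\|z\|$. For $\|u\|\le\rho\|z\|$, the matrix $uw^T$ lies in the uncertainty set and maps $z$ to $u$. As is well known [5], the maximum of $\|b+\Delta z\|$ is therefore $\|b\|+\rho\|z\|$.

Suppose $b\ne0$. Put $u^*=\rho\|z\|\,b/\|b\|$ and $\Delta^*=u^*w^T$, so that $\Delta^*\in W$. Given $\Delta\in W$, choose $v$ with $\|v\|_*=1$ and $v^T(b+\Delta z)=\|b\|+\rho\|z\|$. This forces $v^Tb=\|b\|$, so also $v^T(b+\Delta^*z)=\|b\|+\rho\|z\|$. Hence the segment from $\Delta$ to $\Delta^*$ lies in $W$. Thus $W$ is star-shaped, and Lemma 3(a) applies.

Suppose $b=0$. Then $W=\{\Delta:\|\Delta\|\le\rho,\ \|\Delta z\|=\rho\|z\|\}$. Let
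$$E=\{uw^T:u\in\mathbb R^p\},\qquad\Sigma=\{uw^T:\|u\|=\rho\|z\|\},\qquad\Pi\Delta=(\Delta z)w^T.$$
We have $\Sigma\subseteq W$ and $\Pi W\subseteq\Sigma$. For $\Delta\in W$, the product with $z$ is constant along the segment from $\Delta$ to $\Pi\Delta$, so this segment lies in $W$. Lemma 3(b) applies. □

For example, let $\mathcal Y(x)$ be convex and compact, and consider the constraints
$$\|(A_i+\Delta_i)y-(b_i+\delta_i)\|_2\le c_i^Ty+d_i,\qquad\|[\Delta_i\ \ \delta_i]\|\le\rho_i,$$
with the spectral or the Frobenius norm. The nominal data may depend on $x$. If every $A_i$ has more than $n$ rows, then Corollary 1(b) gives $Opt(RC)=Opt(ARC)$. If every $A_i$ has at least $p$ rows, then by Theorem 3 each $x$ that has a feasible rule has a static solution violating at most $\lfloor n/p\rfloor$ constraints. Within the class (3) both bounds are exact, because the constraints in the proof of Theorem 2 have this form.

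### 3.2 Sums of nonconvex losses

Consider fitting $n$ parameters to $m$ observations, each of which is perturbed separately, as in adversarial training. A learner who sees all perturbations and refits continuously has only a small advantage over one who must commit in advance.

**Proposition 2** *Let Assumption (i) hold, and let $\ell_i:\mathcal Z_i\times\mathcal Y\to[0,1]$ be continuous. For every continuous $\varphi:\mathcal Z\to\mathcal Y$,*
$$\inf_{y\in\mathcal Y}\max_{\zeta\in\mathcal Z}\frac1m\sum_{i=1}^m\ell_i(\zeta_i,y)\ \le\ \max_{\zeta\in\mathcal Z}\frac1m\sum_{i=1}^m\ell_i(\zeta_i,\varphi(\zeta))+\frac nm .$$
*For $n\le m$, the term $n/m$ cannot be reduced.*

*Proof* Apply the first statement of Theorem 1 with $g_i=\ell_i$, and take $y=\varphi(\bar\zeta)$. The difference $\max_{\zeta_i}\ell_i(\zeta_i,y)-\ell_i(\bar\zeta_i,y)$ is zero for all but at most $n$ indices, and it is at most $1$ for the others. Summing gives the inequality.

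Equality holds for $\mathcal Z_i=[-1,1]$, $\mathcal Y=\mathbb R^n$ and $\varphi(\zeta)=(\zeta_1,\dots,\zeta_n)$, with $\ell_i=\min\{1,|y_i-\zeta_i|\}$ for $i\le n$ and $\ell_i=0$ otherwise. □

For games with an additive aggregate, bounds of a similar kind are derived from the Shapley–Folkman lemma [15]. Here the aggregate $\varphi$ is an arbitrary continuous map.

## 4 Conclusion

Under compact, convex, constraint-wise uncertainty, a continuous decision rule can help only an admissible set of constraints, and every admissible set can occur. Each constraint that is helped consumes as many adjustable directions as the order of its worst-case scenarios. Concave constraints and norm constraints with more rows than there are adjustable variables therefore cannot be helped. With convex compact recourse, the same is true for all rules. With concave uncertainty and nonconvex recourse, any gain requires jumps, and the number of disjoint conflicts gives the sharp lower bound on the number of pieces.

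These are existence results. They do not locate the static solution or the exceptional set. We also do not know whether the bound in Theorem 4(b) is sharp for $K\ge2$.

## Appendices

### A Auxiliary lemmas

The first lemma is a standard graph approximation argument, compare [10]. We prove it in the form that we need.

**Lemma 2** *Let $\Gamma\subset\mathbb R^r\times\mathbb R^l$ be nonempty and compact, with projection $D\subset\mathbb R^r$. Suppose that each fibre $\Gamma(w)$, $w\in D$, has order at least $\kappa$, and let $\varepsilon>0$. Then the following holds for all sufficiently small $h$ and every translate of the grid of cubes of side $h$. On the union $P$ of all faces of dimension less than $\kappa$ of the closed grid cubes that meet $D$, there is a continuous map $\sigma:P\to\mathbb R^l$ with graph in $N_\varepsilon(\Gamma)$.*

*Proof* We first prove the following claim. For $1\le j<\kappa$ and $\gamma>0$, there is a $\delta(j,\gamma)>0$ with this property: if $Q\subset\mathbb R^r$ is a $j$-cube of diameter at most $\delta(j,\gamma)$, then every continuous $\sigma:\partial Q\to\mathbb R^l$ with graph in $N_{\delta(j,\gamma)}(\Gamma)$ extends to $Q$ with graph in $N_\gamma(\Gamma)$.

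Suppose not, and let $(Q_t,\sigma_t)$ be a counterexample for $\delta=1/t$, $t=1,2,\dots$. After passing to a subsequence, the cubes $Q_t$ shrink to a point $w\in D$. Let $\delta'$ be given by Definition 2 for $\Gamma(w)$, $j$ and $\gamma/2$.

For large $t$ we have $\sigma_t(\partial Q_t)\subset N_{\delta'}(\Gamma(w))$. Otherwise, points of the graphs of the maps $\sigma_t$ would accumulate at some $(w,\zeta)\in\Gamma$ with $\operatorname{dist}(\zeta,\Gamma(w))\ge\delta'$, which is impossible. So $\sigma_t$ extends to $Q_t$ with values in $N_{\gamma/2}(\Gamma(w))$. For large $t$ the cube $Q_t$ lies within $\gamma/2$ of $w$, and then the graph of the extension lies in $N_\gamma(\Gamma)$. This contradiction proves the claim.

Now let $k=\min\{\kappa-1,r\}$ and $\delta_k=\varepsilon$. For $j=k,\dots,1$, put $\delta_{j-1}=\min\{\delta_j,\delta(j,\delta_j)\}$. Take $h$ with $h\sqrt r<\delta_0$. For each vertex $v$ of $P$, choose $(w,\zeta)\in\Gamma$ with $\|v-w\|\le h\sqrt r$, and set $\sigma(v)=\zeta$. The graph of $\sigma$ then lies in $N_{\delta_0}(\Gamma)$. By the claim, $\sigma$ extends successively to the faces of dimension $j=1,\dots,k$, with graph in $N_{\delta_j}(\Gamma)$. □

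**Lemma 3** *Let $M\subset\mathbb R^l$ be nonempty and compact.*

*(a) If $M$ is star-shaped, then it has infinite order.*

*(b) Let $E$ be a $p$-dimensional subspace with a norm, and let $\Sigma\subseteq M$ be a sphere of this norm, centered at the origin and of positive radius. Suppose that $\Pi:\mathbb R^l\to E$ is linear, that $\Pi M\subseteq\Sigma$, and that the segment $[z,\Pi z]$ lies in $M$ for every $z\in M$. Then $M$ has order at least $p$. In particular, so does $\Sigma$.*

*Proof* (a) The set $N_\varepsilon(M)$ is star-shaped about the same center as $M$. So every map from the boundary of a cube into it extends by coning to that center.

(b) Let $Q$ be a $j$-cube with $1\le j<p$, and let $\sigma:\partial Q\to N_\delta(M)$ be continuous. Below, $c$ denotes a constant that depends only on $\Pi$ and the norm of $E$. The straight-line homotopy from $\sigma$ to $\Pi\sigma$ stays in $N_{c\delta}(M)$. The map $\Pi\sigma$ takes values in $E\cap N_{c\delta}(\Sigma)$. For small $\delta$ it can be moved radially onto $\Sigma$ while staying within $N_{c\delta}(\Sigma)$, after enlarging $c$.

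Every map from a $(j-1)$-sphere to the $(p-1)$-sphere $\Sigma$ is null-homotopic, since $j<p$. So $\sigma$ is null-homotopic in $N_\varepsilon(M)$ when $\delta$ is small enough, and hence it extends to $Q$. □

### B Counterexamples

*Example 1* **("Convex uncertainty set" in Theorem 1)** Let $m\ge2$, $\mathcal Z_i=\{-1,1\}$ and $\mathcal Y=\{1,\dots,2^m\}\subset\mathbb R$. Take a bijection $\beta:\mathcal Y\to\mathcal Z$, and put $g_i(\zeta_i,y)=-\zeta_i\beta_i(y)$. The rule $\beta^{-1}$ is continuous and feasible. Yet every $y\in\mathcal Y$ violates all $m$ constraints, although $n=1$. □

*Example 2* **(Continuity in Corollary 2)** Consider
$$\inf\ t\quad\text{s.t.}\quad\zeta\,(y^3-y-\alpha)\le t,$$
where $\zeta,\alpha\in[-1,1]$, the variable $y\in\mathbb R$ is adjustable, and $t$ is non-adjustable. The constraint is linear in $\zeta$.

For $R>0$, take the affine rule $y=-R\zeta$ and write $s=R\zeta$. The left-hand side becomes $(-s^4+s^2-\alpha s)/R\le2/R$. So affine rules make $t$ arbitrarily close to $0$.

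Let $u(y)=y^3-y$ and $c=2/(3\sqrt3)$, so that $u(\mp1/\sqrt3)=\pm c$. A rule $y(\alpha)$ that ignores $\zeta$ must satisfy $|u(y(\alpha))-\alpha|\le t$ for all $\alpha$. Suppose that such a rule is continuous and that $t<c$. Since $2c<1$, we have $u(y(-1))<-c$ and $u(y(1))>c$. Hence $y(-1)<-1/\sqrt3$ and $y(1)>1/\sqrt3$.

By continuity, there are $\alpha_1<\alpha_2$ with $y(\alpha_1)=-1/\sqrt3$ and $y(\alpha_2)=1/\sqrt3$. But $|c-\alpha_1|<c$ gives $\alpha_1>0$, and $|c+\alpha_2|<c$ gives $\alpha_2<0$. This is a contradiction.

So every continuous rule in $\alpha$ alone has $t\ge c$. In contrast with the fixed recourse case [16, Corollary 2], an affine rule can therefore profit from a constraint-wise parameter when a shared parameter is present. □
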